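\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont,leftmargin=0.9cm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rinf}{\overline{\mathbb{R}}}
\newcommand{\gf}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
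\DeclareMathOperator*{\argmin}{arg\,min}

\title{Smoothed complexity analysis of high-order proximal-point methods
beyond generalized convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-order proximal-point algorithm (HiPPA) of order $p>2$ is known to
converge superlinearly under structural assumptions such as strong
quasiconvexity. We show that, for convergence to local minimizers, a random
linear perturbation of the objective can replace these assumptions. Fix the
dimension $n$, a box, bounds on the proximal parameters, and the size of a
uniformly distributed perturbation. We determine the expected number of exact
iterations needed to produce a step of length at most $\eps$, for the worst
proper lower semicontinuous objective on the box and the worst starting point.
It is (i) $\Theta(\log\log\eps^{-1})$ for $p>2$; (ii) $\Theta(\log\eps^{-1})$
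for $p=2$; and (iii) $\eps^{-\min\{p,\,n(2-p)\}+o(1)}$ for $1<p<2$. For $p>2$,
the same upper bound holds for coming within distance $\eps$ of a local
minimizer of the perturbed objective. The constants in (i) and (ii) must in
general grow exponentially with $n$. We also measure the exceptional
perturbations. For $p>2$, $1\le\alpha<p-1$, and all perturbations outside a set
of Hausdorff dimension at most $n-1+\alpha/(p-1)$, every bounded run converges
to a strict local minimizer, with errors $e_{k+1}=o(e_k^\alpha)$. This
dimension bound is attained, and the order $p-1$ holds for almost every
perturbation.
\end{abstract}

\noindent\textbf{Key words.} nonconvex optimization, high-order proximal
method, smoothed analysis, superlinear convergence, iteration complexity,
Hausdorff dimension

\smallskip
\noindent\textbf{MSC codes.} 49J52, 65K05, 90C26, 90C60, 28A78

\section{Introduction}\label{sec:intro}

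Let $\gf:\R^n\to\Rinf:=\R\cup\{+\infty\}$ be proper and lower semicontinuous
(lsc). We study the family of \emph{tilted} problems
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}\ \gf_v(x):=\gf(x)-\ip{v}{x},\qquad v\in\R^n,
\end{equation}
in which closed constraints are encoded by infinite values of $\gf$. The
method of interest is the high-order proximal-point algorithm
\begin{equation}\label{eq:hippa}\tag{HiPPA}
 x^{k+1}\in\argmin_{y\in\R^n}
 \Big(\gf_v(y)+\frac{1}{p\gamma_k}\|y-x^k\|^p\Big),
 \qquad 0<\gamma_{\min}\le\gamma_k\le\gamma_{\max},
\end{equation}
of order $p>1$. The choice $p=2$ gives the classical proximal-point algorithm
\cite{Rock76}. Other orders underlie Nesterov's bi-level methods \cite{Nes23}
and the smoothing framework of \cite{KA}.

Ahookhosh, Iusem, Kabgani, and Lara \cite{AIKL} ask for classes of functions on
which HiPPA converges fast and cannot be trapped at a saddle point. They prove
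that, for a coercive uniformly quasiconvex objective with modulus at least
$ct^q$, $2\le q<p$, the iterates converge to the global minimizer with order
$(p-1)/(q-1)$. This gives an $\mathcal O(\log\log\eps^{-1})$ complexity after
an entry phase whose length they do not bound. Superlinear convergence has
since been obtained for strongly quasar-convex functions \cite{Quasar}, and
rates under the Kurdyka--{\L}ojasiewicz property are given in \cite{AB,KA}.
In the absence of such structure, the descent inequality only shows that a
step of length at most $\eps$ occurs within $\mathcal O(\eps^{-p})$ iterations
\cite{AIKL}. Some power of $\eps^{-1}$ is unavoidable in the worst case, since
a linear function with a suitable small slope already requires about
$\eps^{-1}$ iterations on an interval.

It is natural to ask which of these two behaviors is typical. Smoothed
analysis \cite{ST} makes the question precise: an adversary chooses the
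objective, which is then perturbed at random. Fix $0<\sigma\le R$, set
$Q:=[-R,R]^n$, and let $v$ be uniformly distributed on $[-\sigma,\sigma]^n$.
We define
\begin{equation}\label{eq:S}
 \mathcal N(\gf_v,\eps):=\sup_{\text{runs}}\,
 \min\{k:\|x^{k+1}-x^k\|\le\eps\},\qquad
 \mathcal S(\eps):=\sup_{\dom\gf\subseteq Q}\E\,\mathcal N(\gf_v,\eps).
\end{equation}
The first supremum is over all $x^0\in\dom\gf$, all admissible parameters, and
all selections in \eqref{eq:hippa}. These may depend on $v$, as is customary in
the smoothed analysis of local search \cite{ABPW}. The second supremum is over
\emph{all} proper lsc functions with domain in $Q$.

Earlier work on generic tilts assumes regularity of the objective.
Drusvyatskiy and Lewis \cite{DL} prove generic nondegeneracy for convex and
lower-$C^2$ functions. For semialgebraic functions, Drusvyatskiy, Ioffe, and
Lewis \cite{DIL} show that a generic tilt has finitely many critical points
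and only strong local minimizers. On this basis, Davis and Drusvyatskiy
\cite{DD} prove that randomly initialized proximal methods avoid saddle points
of generic weakly convex semialgebraic functions. These results are
qualitative. The quantitative Sard theory of Federer \cite{Federer} and Yomdin
\cite{Yomdin} does control the size of the set of degenerate tilts, but it
requires derivatives of order higher than two. Our analysis rests on the
observation that the order $p$ of the \emph{regularizer} can take over the
role that the order of smoothness of the \emph{objective} plays in that
theory.

\subsection{Contribution}
There are two main results.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Smoothed complexity of HiPPA for every order.}
For fixed $n,p,R,\sigma,\gamma_{\min},\gamma_{\max}$, we prove that, as
$\eps\downarrow0$,
\begin{equation}\label{eq:main}
 \mathcal S(\eps)=
 \begin{cases}
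  \Theta(\log\log\eps^{-1}) & \text{if } p>2,\\
  \Theta(\log\eps^{-1}) & \text{if } p=2,\\
  \eps^{-\min\{p,\,n(2-p)\}+o(1)} & \text{if } 1<p<2
 \end{cases}
\end{equation}
(Theorems~\ref{th:upper} and~\ref{th:lower}). The upper bounds include the
entry phase, and their constants do not depend on $\gf$. For $p>2$, they also
bound the number of iterates farther than $\eps$ from the local minimizers of
$\gf_v$. They extend to the runs in $Q$ of other regularized methods, such as
cubic Newton for objectives with Lipschitz Hessian. For $p\ge2$, an exponential
dependence on $n$ cannot be avoided in general (Proposition~\ref{pr:exp}).

\item[\textbf{(ii)}] \textbf{Superlinear convergence outside a set of sharp
dimension.} Let $p>2$, $\alpha\in[1,p-1)$, and let $\gf$ be any proper lsc
function. For all tilts outside a set of Hausdorff dimension at most
$n-1+\alpha/(p-1)$, every bounded run converges to a strict local minimizer
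with $e_{k+1}=o(e_k^\alpha)$, where $e_k$ is the distance to the limit. For
almost every tilt, the order is $p-1$ (Theorem~\ref{th:rate}). The dimension
bound is attained for each $\alpha$ (Theorem~\ref{th:sharp}). If the domain is
bounded and $\gamma_{\min}$ exceeds an explicit threshold, the limit is the
global minimizer with high probability (Proposition~\ref{pr:global}).
\end{enumerate}
All guarantees concern the perturbed function $\gf_v$, and they count
iterations in which the subproblem is solved globally.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and recalls classical tools.
Section~\ref{sec:tilt} studies approximate proximal fixed points of tilted
functions. Section~\ref{sec:hippa} derives the convergence rates and the upper
and lower complexity bounds. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and notation}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum
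norm, $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis, and $\dim_H$ for
the Hausdorff dimension. Cubes have sides parallel to the axes. Expectations
are outer expectations, so that no measurability is presumed in \eqref{eq:S}.
The letters $c,C$ denote positive constants that may change from line to line.
In upper bounds, they depend only on $n,p,R$ and the parameters $a,b,q,H$
introduced below, unless stated otherwise.

A \emph{run} of HiPPA is a sequence in $\dom\gf$ satisfying \eqref{eq:hippa}.
Its step lengths are $s_k:=\|x^{k+1}-x^k\|$. A point $\ov x\in\dom\psi$ is a
\emph{proximal fixed point} of a function $\psi$ if, for some $b>0$,
\begin{equation}\label{eq:fixed}
 \psi(z)\ge\psi(\ov x)-b\|z-\ov x\|^p,\qquad\forall z\in\R^n.
\end{equation}
This means that the constant sequence $\ov x$ is a run with
$\gamma_k=1/(pb)$.

For a convex function $g:\R^n\to\R$ and $t>0$, put
\[
 \Delta_l^tg(w):=g(w+t\mathbf e_l)+g(w-t\mathbf e_l)-2g(w)\ge0 .
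\]
If the slopes of $g$ in the direction $\mathbf e_l$ lie in an interval of
length $\ell$, then
\begin{equation}\label{eq:second}
 \int_\R\Delta_l^tg(w+s\mathbf e_l)\,ds\le \ell t^2,\qquad\forall w\in\R^n.
\end{equation}
Indeed, the integrand is the convolution of $(t-|s|)_+$ with the second
derivative of $g$ along the line, which is a measure of mass at most $\ell$.

The next two facts are needed only for Theorem~\ref{th:growth}(b).

\begin{fact}[Alexandrov's theorem {\cite[Theorems~13.2 and~13.51]{RW}}]
\label{fact:alex}
Let $g:\R^n\to\R$ be convex. For almost every $z$, there is a symmetric matrix
$\nabla^2g(z)$ such that
$g(z+w)=g(z)+\ip{\nabla g(z)}{w}+\frac12\ip{\nabla^2g(z)w}{w}+o(\|w\|^2)$ and,
at points of differentiability,
$\nabla g(z+w)=\nabla g(z)+\nabla^2g(z)w+o(\|w\|)$.
\end{fact}

\begin{fact}[Lipschitz maps {\cite[2.10.43, 3.1.6, 3.2.3]{Federer}}]
\label{fact:lip}
A Lipschitz map from a subset of $\R^n$ to $\R^n$ has a Lipschitz extension to
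$\R^n$. The extension is differentiable almost everywhere. It maps null sets,
and the set where its derivative is singular, to null sets.
\end{fact}

\section{Tilted functions: Approximate fixed points and growth}\label{sec:tilt}

In this section, $\gf:\R^n\to\Rinf$ is an arbitrary proper lsc function. We
first bound the size of the set of its approximate fixed points, for all tilts
at once. We then show that, for $p>2$, few tilts admit an approximate fixed
point with a flat direction.

\begin{definition}[Approximate fixed points and flatness]\label{def:flat}
Fix $p>1$ and $b>0$. For $\delta\in(0,1]$, let $G_\delta$ be the set of pairs
$(x,v)\in Q\times Q$ such that $x\in\dom\gf$ and
\begin{equation}\label{eq:G}
 \gf_v(z)\ge\gf_v(x)-b(\|z-x\|+\delta)^p,\qquad\forall z\in\R^n.
\end{equation}
Given also $q\in(2,p]$ and $H>0$, a pair $(x,v)\in G_\delta$ is called
\emph{$\delta$-flat} if there is a point $y$ with
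\[
 \delta/2\le\|y-x\|\le\delta\qquad\text{and}\qquad
 \gf_v(y)\le\gf_v(x)+H\delta^q .
\]
\end{definition}

\subsection{Covering estimates}

The first lemma is a version of Minty's parametrization \cite{Minty} at finite
resolution.

\begin{lemma}[Covering of approximate fixed points]\label{lem:cover}
Let $p>1$, $\delta\in(0,1]$, and $\eta:=\delta^{\min\{1,p-1\}}$. Then
$G_\delta$ is covered by at most $C\delta^{-n}$ sets $B_i\times P_i$, where
$B_i$ is a closed ball of radius $\delta$ and $P_i$ is a cube of side $\eta$.
\end{lemma}

\begin{proof}
Let $(x,v),(x',v')\in G_\delta$ and $\rho:=\|x-x'\|$. Adding \eqref{eq:G} for
the two pairs, with $z=x'$ and $z=x$ respectively, gives
\[
 \ip{v-v'}{x-x'}\ge-2b(\rho+\delta)^p .
\]
Suppose $\rho\ge\delta$. Then $2b(\rho+\delta)^p\le C_0(\eta/\delta)\rho^2$ for
some constant $C_0$. For $p\ge2$ this follows from $\rho\le\diam Q$, and for
$p<2$ from $\rho^{p-2}\le\delta^{p-2}$. Set $\lambda:=\delta/(2C_0\eta)$,
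$z:=x+\lambda v$, and $z':=x'+\lambda v'$. We obtain
$\ip{z-z'}{x-x'}\ge\rho^2/2$. Hence, whether or not $\rho\ge\delta$,
\[
 \rho\le\max\{\delta,2\|z-z'\|\},\qquad \lambda\|v-v'\|\le\|z-z'\|+\rho .
\]
Since $\lambda\le1/(2C_0)$, the points $z$ lie in a fixed bounded set, which we
cover by $C\delta^{-n}$ cubes of side $\delta$. Two pairs belonging to the same
cube satisfy $\|x-x'\|\le C\delta$ and $\|v-v'\|\le C\eta$. Each such group is
therefore covered by a bounded number of sets of the required form.
\end{proof}

\begin{lemma}[Covering of flat tilts]\label{lem:flat}
Let $2<q\le p$, $\delta\in(0,1]$, and $r:=\delta^{q-1}$. For each set
$B_i\times P_i$ of Lemma~\ref{lem:cover}, the set
\[
 \{v\in P_i:\ (x,v)\text{ is $\delta$-flat for some }x\in B_i\}
\]
is contained in a union $F_i$ of at most $C(\delta/r)^{n-1}$ cubes of side $r$.
Consequently, the function $f_\delta:=\sum_i\mathbf 1_{F_i}$ has the following
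properties:
\begin{enumerate}
\item $\int_{\R^n} f_\delta(v)\,dv\le C\delta^{q-2}$;
\item $\{f_\delta>0\}$ is a union of at most $Cr^{-(n-1)-1/(q-1)}$ cubes of
side $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $B_i$ meets $\dom\gf$. Let $z_0$ be its center, let $B'$ be
the concentric closed ball of radius $2\delta$, and define
\[
 g(w):=\max_{z\in B'}\big(\ip{w}{z-z_0}-\gf(z)\big).
\]
This function is finite, convex, and $2\delta$-Lipschitz.

Let $(x,v)\in B_i\times P_i$ be $\delta$-flat, with $y$ as in
Definition~\ref{def:flat}. Both $x$ and $y$ belong to $B'$. By \eqref{eq:G},
both minimize $\gf_v$ on $B'$ up to an error $H'\delta^q$, where
$H':=H+4^pb$. Choose $l$ with $|x_l-y_l|\ge\delta/(2\sqrt n)$. Testing the
maximum in $g(v+t\mathbf e_l)$ with the one of $x,y$ that has the larger $l$th
coordinate, and the maximum in $g(v-t\mathbf e_l)$ with the other, we get
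\[
 \Delta_l^tg(v)\ge\frac{t\delta}{2\sqrt n}-2H'\delta^q .
\]
The function $\Delta_l^tg$ is $8\delta$-Lipschitz, and $\delta r=\delta^q$. With
$t:=2\sqrt n\,(2H'+8\sqrt n+1)\,r$, it follows that
\begin{equation}\label{eq:bump}
 \sum_{l=1}^n\Delta_l^tg(w)\ge\delta r
 \qquad\text{whenever }\|w-v\|\le\sqrt n\,r .
\end{equation}

Let $F_i$ be the union of the cubes of the grid $r\Z^n$ that contain such a
$v$, and let $m$ be their number. As $r\le\delta$, the set $F_i$ lies in a cube
of side $3\delta$. Integrating \eqref{eq:bump} over $F_i$, and using
\eqref{eq:second} and Fubini's theorem, yields
\[
 m\,r^n\,\delta r\le n\,(3\delta)^{n-1}\,4\delta t^2\le C\delta^nr^2 .
\]
Thus $m\le C(\delta/r)^{n-1}$. Summing over $i$ gives at most
$C\delta^{-1}r^{1-n}$ cubes, which proves both assertions.
\end{proof}

\subsection{No saddle points among proximal fixed points}

\begin{theorem}[Growth at proximal fixed points]\label{th:growth}
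Let $p>2$ and let $\gf:\R^n\to\Rinf$ be proper and lsc. The following
statements hold:
\begin{enumerate}
\item For each $q\in(2,p]$, there is a set $E_q\subseteq\R^n$ with
$\dim_HE_q\le n-1+\frac1{q-1}$ such that, for $v\notin E_q$, every proximal
fixed point $\ov x$ of $\gf_v$ satisfies
\[
 \lim_{y\to\ov x}\frac{\gf_v(y)-\gf_v(\ov x)}{\|y-\ov x\|^q}=+\infty .
\]
\item For almost every $v$, every proximal fixed point $\ov x$ of $\gf_v$
satisfies
\[
 \liminf_{y\to\ov x}\frac{\gf_v(y)-\gf_v(\ov x)}{\|y-\ov x\|^2}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For positive integers $R,b,H$, consider the set of $v$ such that
$f_{2^{-j}}(v)>0$ for infinitely many $j$. By Lemma~\ref{lem:flat}(b), its
$s$-dimensional Hausdorff measure vanishes for all $s>n-1+1/(q-1)$. Let $E_q$
be the union of these countably many sets.

Let $v\notin E_q$ and let $\ov x$ be a proximal fixed point of $\gf_v$. For
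suitable $R$ and $b$, we have $(\ov x,v)\in G_\delta$ for all $\delta$. Given
$H$, this pair is not $2^{-j}$-flat for any large $j$. Hence
$\gf_v(y)\ge\gf_v(\ov x)+H\|y-\ov x\|^q$ near $\ov x$.

(b) Let $B$ be a closed ball with rational center and radius that meets
$\dom\gf$, and put
\[
 h(z):=\min_{y\in B}\big(\gf(y)+\tfrac12\|y-z\|^2\big).
\]
Since $\frac12\|\cdot\|^2-h$ is convex, the conclusion of
Fact~\ref{fact:alex} holds for $h$. Consider the pairs $(x,v)$ with
$x\in\dom\gf$ in the interior of $B$ and
\begin{equation}\label{eq:quarter}
 \gf_v(y)\ge\gf_v(x)-\tfrac14\|y-x\|^2,\qquad\forall y\in B,
\end{equation}
and let $Y$ be the $\sigma$-compact set of their sums $z=x+v$. Two such pairs
satisfy $\ip{z-z'}{x-x'}\ge\frac12\|x-x'\|^2$. Therefore $V(z):=v$ is a
well-defined Lipschitz map on $Y$. For $z=x+v\in Y$, expanding the square gives
\begin{align*}
 h(z+w)&=\gf(x)+\tfrac12\|v\|^2+\ip vw+m(w),\\
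 m(w)&:=\min_{x+u\in B}\big(\gf_v(x+u)-\gf_v(x)+\tfrac12\|u-w\|^2\big).
\end{align*}
By \eqref{eq:quarter} and comparison with $u=0$, we have
$|m(w)|\le\frac12\|w\|^2$, and every minimizing $u$ satisfies $\|u\|\le4\|w\|$.
In particular, $\nabla h=V$ on $Y$. At almost every density point of $Y$, the
derivative of a Lipschitz extension of $V$ thus equals $\nabla^2h$. By
Fact~\ref{fact:lip}, there is a null set $N_B$ such that, for $v\notin N_B$,
the function $h$ has a second-order expansion with a nonsingular Hessian at
every point of $V^{-1}(v)$.

Now let $v$ lie outside all the sets $N_B$, and let $\ov x$ satisfy
\eqref{eq:fixed} for $\gf_v$. As $p>2$, the pair $(\ov x,v)$ satisfies
\eqref{eq:quarter} for a small ball $B$ around $\ov x$. Thus
$m(w)=\frac12\ip{\nabla^2h(\ov x+v)w}{w}+o(\|w\|^2)$. Since
$m(w)\ge-b(4\|w\|)^p$, the Hessian is positive semidefinite. Being nonsingular,
it is positive definite. Finally, the choice $u=w$ gives
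$\gf_v(\ov x+w)-\gf_v(\ov x)\ge m(w)$ for small $w$.
\end{proof}

\begin{remark}
If $\gf$ is of class $C^q$ for an integer $q\ge3$, the critical values of
$\nabla\gf$ form a set of dimension at most $n-1+1/(q-1)$
\cite[3.4.3]{Federer}. Assertion~(a) has the same exponent and assumes no
smoothness. Both assertions fail for $p=2$: every tilt of $x_1^2-x_2^2$ has a
saddle point that is a proximal fixed point.
\end{remark}

\section{High-order proximal-point algorithm}\label{sec:hippa}

\subsection{Descent sequences and their convergence analysis}

Most of the analysis uses only two inequalities.

\begin{definition}[Descent sequence]\label{def:descent}
Let $p>1$ and $a,b>0$. A sequence $\{x^k\}_{k\ge0}\subseteq\dom\psi$ is a
\emph{descent sequence} for $\psi$ with constants $(p,a,b)$ if, for all $k$,
\begin{align}
 \psi(x^{k+1})+as_k^p&\le\psi(x^k),\label{eq:D1}\\
 \psi(x^{k+1})&\le\psi(y)+b\|y-x^k\|^p,\qquad\forall y\in\R^n.\label{eq:D2}
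\end{align}
\end{definition}

\begin{example}\label{ex:methods}
A run of HiPPA is a descent sequence for $\gf_v$, with $a=1/(p\gamma_{\max})$
and $b=1/(p\gamma_{\min})$. More generally, let $\psi_k$ be a model with the
same domain as $\psi$, on which $|\psi_k(y)-\psi(y)|\le\ell\|y-x^k\|^p$. If
$x^{k+1}$ minimizes $\psi_k+\mu\|\cdot-x^k\|^p$ with $\mu>\ell$, then
\[
 \psi(x^{k+1})+(\mu-\ell)s_k^p\le\psi(y)+(\mu+\ell)\|y-x^k\|^p,
 \qquad\forall y\in\R^n,
\]
which implies \eqref{eq:D1} and \eqref{eq:D2}. Adding the same tilt to $\psi$
and $\psi_k$ leaves the constants unchanged. This covers the proximal gradient
method when the smooth part has a Lipschitz gradient ($p=2$), and the cubic
Newton method \cite{NP} when the Hessian is Lipschitz ($p=3$).
\end{example}

\begin{lemma}[Basic properties]\label{lem:basic}
Let $\gf$ be proper and lsc, let $v\in Q$, and let $\{x^k\}\subseteq Q$ be a
descent sequence for $\gf_v$. The following statements hold:
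\begin{enumerate}
\item For $\eps>0$, at most $1+C\eps^{-p}$ indices satisfy $s_k>\eps$.
\item If $s_k\le\delta\le1$, then $(x^{k+1},v)\in G_\delta$.
\item For a closed ball $B$ of radius $\delta$, at most $1+6^pb/a$ indices
satisfy both $x^{k+1}\in B$ and $\delta/2<s_k\le\delta$.
\item Every cluster point is a proximal fixed point of $\gf_v$. If one of them
is a strict local minimizer, the whole sequence converges to it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:D2}, $\gf_v(x^1)-\gf_v(x^k)\le b(\diam Q)^p$ for all $k$. Now
sum \eqref{eq:D1}.

(b) Use $\|y-x^k\|\le\|y-x^{k+1}\|+\delta$ in \eqref{eq:D2}.

(c) Let $k$ be the first such index and $k'$ any later one. By \eqref{eq:D2},
$\gf_v(x^{k+1})-\gf_v(x^{k'+1})\le b(3\delta)^p$. By \eqref{eq:D1}, each such
index after $k$ lowers the objective by at least $a(\delta/2)^p$.

(d) The values $\gf_v(x^k)$ decrease to a finite limit $\gf^*$. If $\ov x$ is a
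cluster point, lower semicontinuity and \eqref{eq:D2} give
\[
 \gf_v(\ov x)\le\gf^*\le\gf_v(y)+b\|y-\ov x\|^p,\qquad\forall y\in\R^n.
\]
So $\ov x$ is a proximal fixed point, and $\gf_v(\ov x)=\gf^*$. Since
$s_k\to0$, the set of cluster points is connected. As $\gf_v$ is constant on
this set, it is a singleton whenever it contains a strict local minimizer.
\end{proof}

\subsection{Convergence rate analysis}

Consider a run of HiPPA and a point $\ov x\in\dom\gf$, and put
$e_k:=\|x^k-\ov x\|$. We compare $x^{k+1}$ with $\ov x$ in \eqref{eq:hippa} and,
as in \cite{AIKL}, use the convexity of the $p$th power. Since
$e_k-s_k\le e_{k+1}$, this gives
\begin{equation}\label{eq:key}
 \gf_v(x^{k+1})-\gf_v(\ov x)\le\frac{e_k^p-s_k^p}{p\gamma_k}
 \le\frac{e_k^{p-1}e_{k+1}}{\gamma_{\min}} .
\end{equation}
We write $e_{k+1}=o(e_k^\alpha)$ if, for each $c>0$, the inequality
$e_{k+1}\le ce_k^\alpha$ holds for all large $k$.

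\begin{theorem}[Superlinear convergence to local minimizers]\label{th:rate}
Let $p>2$ and let $\gf:\R^n\to\Rinf$ be proper and lsc. The following
statements hold, with exceptional sets independent of $\gamma_{\min}$ and
$\gamma_{\max}$:
\begin{enumerate}
\item Let $\alpha\in[1,p-1)$. For all $v$ outside a set of Hausdorff dimension
at most $n-1+\frac{\alpha}{p-1}$, every bounded run converges to a strict local
minimizer $\ov x$ of $\gf_v$, and $e_{k+1}=o(e_k^\alpha)$.
\item For almost every $v$, every bounded run converges to a strict local
minimizer $\ov x$ of $\gf_v$, and $e_{k+1}=\mathcal O(e_k^{p-1})$, with a
constant that may depend on the run.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $q:=1+(p-1)/\alpha\in(2,p]$ and let $v\notin E_q$. By
Theorem~\ref{th:growth}(a) and Lemma~\ref{lem:basic}(d), applied with $R$ large
enough, the run converges to a strict local minimizer $\ov x$. For every $H>0$
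and all large $k$, the left-hand side of \eqref{eq:key} is at least
$He_{k+1}^q$. Hence $e_{k+1}\le(H\gamma_{\min})^{-1/(q-1)}e_k^\alpha$.

(b) Repeat the argument with Theorem~\ref{th:growth}(b), $q=2$, and a single
small $H>0$.
\end{proof}

\begin{theorem}[Sharpness of the dimension]\label{th:sharp}
Let $p>2$, $n\ge1$, and $\gamma_k\equiv\gamma>0$. The following statements
hold:
\begin{enumerate}
\item For each $\alpha\in[1,p-1)$, there are a convex $C^1$ function $\gf$ and a
set of tilts of dimension $n-1+\frac\alpha{p-1}$, for each of which some bounded
run satisfies $e_{k+1}\ge ce_k^\alpha>0$ for all $k$. Here $e_k$ is the distance
to the unique minimizer of $\gf_v$.
\item There are a $C^1$ function $\gf$ and a set of tilts of dimension
$n-1+\frac1{p-1}$, for each of which some run stays at a point that is not a
local minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta:=\alpha/(p-1)\in(0,1)$. Let $Z\subseteq[0,1]$ be the symmetric
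Cantor set whose $j$th stage consists of $2^j$ intervals of length
$\ell_j:=(2^{-j}(j+1)^{-2})^{1/\theta}$. It has dimension $\theta$, and
$Z\times\R^{n-1}$ has dimension $n-1+\theta$; see
\cite[Chapters~4 and~7]{Falconer}. Because $\sum_j2^j\ell_j^\theta<\infty$, the
function
\[
 \xi(t):=\int_0^t\dist(s,Z)^{\theta-1}\,ds
\]
is finite, and it is an increasing homeomorphism of $\R$. For $t\in Z$ and
$t'\in\R$, it satisfies $|\xi(t')-\xi(t)|\ge|t'-t|^\theta$. A primitive $f$ of
$\xi^{-1}$ is therefore strictly convex and $C^1$, and
\begin{equation}\label{eq:cantor}
 |f'(y)-t|\le|y-\xi(t)|^{1/\theta},\qquad\forall t\in Z,\ y\in\R .
\end{equation}

(a) Take $\gf(x):=f(x_1)+\frac12\sum_{i\ge2}x_i^2$ and $v\in Z\times\R^{n-1}$.
The minimizer of $\gf_v$ is $\ov x=(\xi(v_1),v_2,\dots,v_n)$. The run from
$x^0=\ov x+\mathbf e_1$ stays on the segment $[\ov x,x^0]$. The optimality
condition and \eqref{eq:cantor} give
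\[
 s_k^{p-1}=\gamma|f'(x_1^{k+1})-v_1|\le\gamma e_{k+1}^{(p-1)/\alpha}.
\]
Since $e_{k+1}\le1$, we obtain
$e_k\le s_k+e_{k+1}\le(1+\gamma^{1/(p-1)})\,e_{k+1}^{1/\alpha}$.

(b) Take $\alpha=1$, $\gf(x):=-f(x_1)/\gamma+\frac12\sum_{i\ge2}x_i^2$, and
$v_1=-t/\gamma$ with $t\in Z$. Integrating \eqref{eq:cantor} shows that
$\ov x=(\xi(t),v_2,\dots,v_n)$ satisfies \eqref{eq:fixed} for $\gf_v$ with
$b=1/(p\gamma)$. It is a strict maximizer of $\gf_v$ in the first coordinate.
\end{proof}

The estimate behind Lemma~\ref{lem:flat} can also be applied to the whole
domain. It then recovers the global recursion of \cite{AIKL} without
quasiconvexity. The argument is a continuous analogue of the winner-gap
estimates of discrete smoothed analysis \cite{BV}.

\begin{proposition}[Global minimizers]\label{pr:global}
Let $2<q<p$ and $\tau\in(0,1)$, and let $\gf$ be proper and lsc with
$\diam(\dom\gf)\le D$ for some $D>0$. Set
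\[
 \alpha:=\frac{p-1}{q-1},\qquad
 \rho:=\frac{\tau\sigma(1-2^{2-q})}{8n^2D^{q-1}} .
\]
For $v$ uniform on $[-\sigma,\sigma]^n$, with probability at least $1-\tau$, the
function $\gf_v$ has a unique global minimizer $\ov x$, and every run satisfies
\[
 e_{k+1}\le(\rho\gamma_{\min})^{-1/(q-1)}e_k^\alpha,\qquad\forall k\ge0 .
\]
If also $\gamma_{\min}\ge2^{q-1}D^{p-q}/\rho$, then
$e_k\le D\,2^{-\alpha^{k-1}}$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Let $g$ be the Fenchel conjugate of $\gf$. For $j\ge0$, put $\delta:=2^{-j}D$,
$h:=\rho\delta^q$, and $t:=4\sqrt n\,h/\delta$. Suppose that a global minimizer
$x$ of $\gf_v$ and a point $y$ satisfy $\|y-x\|\ge\delta/2$ and
$\gf_v(y)\le\gf_v(x)+h$. As in Lemma~\ref{lem:flat}, for some $l$ we have
$\Delta_l^tg(v)\ge t\delta/(2\sqrt n)-h=h$. By \eqref{eq:second} and Markov's
inequality, this has probability at most
\[
 \frac{nDt^2}{2\sigma h}=\frac{8n^2\rho D^{q-1}}{\sigma}\,2^{-j(q-2)} .
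\]
These bounds sum to $\tau$. Outside the corresponding events,
$\gf_v(y)-\gf_v(\ov x)\ge\rho\|y-\ov x\|^q$ for all $y$, and the recursion follows
from \eqref{eq:key}. Under the last assumption, it gives
$e_{k+1}/D\le\frac12(e_k/D)^\alpha$, and $e_0\le D$.
\end{proof}

\subsection{Complexity analysis}

We now prove the upper bounds in \eqref{eq:main}. They control the total
number of long steps, and hence also the stopping index in \eqref{eq:S}.

\begin{theorem}[Smoothed iteration complexity]\label{th:upper}
Let $\gf:\R^n\to\Rinf$ be proper and lsc, let $v$ be uniform on
$[-\sigma,\sigma]^n$ with $0<\sigma\le R$, and let $0<\eps<1/16$. Let
$\mathcal K(v,\eps)$ be the supremum of $\#\{k:s_k>\eps\}$ over all descent
sequences for $\gf_v$ that have constants $(p,a,b)$ and stay in $Q$. There is a
constant $C=C(n,p,a,b,R)$ such that the following statements hold:
\begin{enumerate}
\item If $1<p<2$, then
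$\E\,\mathcal K(v,\eps)\le C\min\{\eps^{-p},\,\sigma^{-n}\eps^{-n(2-p)}\}$.
\item If $p=2$, then $\E\,\mathcal K(v,\eps)\le C\sigma^{-n}\log\eps^{-1}$.
\item If $p>2$, then $\E\,\mathcal K(v,\eps)\le C\sigma^{-n}\log\log\eps^{-1}$.
The same bound holds if $\mathcal K$ counts the indices $k$ for which $\gf_v$
has no local minimizer within distance $\eps$ of $x^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
We say that the index $k$ has \emph{scale} $\delta$ if $\delta=2^{-j}$ for some
$j\ge1$ and $\delta/2<s_k\le\delta$. By Lemma~\ref{lem:basic}(a), at most $C$
indices have $s_k>1/2$.

(a), (b) By Lemma~\ref{lem:cover} and Lemma~\ref{lem:basic}(b),(c), every
sequence has at most $C\sum_i\mathbf 1_{P_i}(v)$ indices of scale $\delta$. The
expectation of this bound is at most
\[
 C\sigma^{-n}\delta^{-n}\eta^n=C\sigma^{-n}\delta^{-n(2-p)} .
\]
Summing over the scales $\delta>\eps$ gives the bounds involving $\sigma$. The
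bound $C\eps^{-p}$ is Lemma~\ref{lem:basic}(a).

(c) Set $q:=(p+2)/2$ and $H:=2^pb$. Call an index $k$ \emph{irregular} if $k=0$,
or $s_k>1/2$, or $k$ has a scale $\delta$ for which $(x^{k+1},v)$ is
$\delta$-flat. By Lemmas~\ref{lem:flat} and~\ref{lem:basic}(c), every sequence
has at most
\[
 W(v):=C\Big(1+\sum_{j\ge1}f_{2^{-j}}(v)\Big)
\]
irregular indices. Since $q>2$, Lemma~\ref{lem:flat}(a) gives
\begin{equation}\label{eq:W}
 \E\,W\le C+C\sigma^{-n}\sum_{j\ge1}2^{-j(q-2)}\le C\sigma^{-n}.
\end{equation}

We claim that every regular index satisfies
\begin{equation}\label{eq:fast}
 s_k\le\min\{1/2,\ s_{k-1}^{p/q}\}.
\end{equation}
Otherwise $k$ has a scale $\delta$, and $s_{k-1}<\delta^{q/p}$. Applying
\eqref{eq:D2} at the index $k-1$ with $y=x^{k+1}$ gives
\[
 \gf_v(x^k)\le\gf_v(x^{k+1})+b(s_{k-1}+s_k)^p\le\gf_v(x^{k+1})+H\delta^q .
\]
Together with Lemma~\ref{lem:basic}(b), this shows that $(x^{k+1},v)$ is
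$\delta$-flat, with $x^k$ in the role of $y$. This contradiction proves
\eqref{eq:fast}.

By \eqref{eq:fast}, the $i$th step of a block of consecutive regular indices,
counted from $i=0$, has length at most $2^{-(p/q)^i}$. A block thus contains at
most $C\log\log\eps^{-1}$ steps longer than $\eps/2$. Every maximal block is
preceded by an irregular index. Therefore
\begin{equation}\label{eq:count}
 \#\{k:s_k>\eps/2\}\le C\,W(v)\log\log\eps^{-1},
\end{equation}
and \eqref{eq:W} proves the first claim.

For the second claim, assume $W(v)<\infty$, which holds almost surely. Suppose
that $s_k\le\eps/2$ and that no local minimizer lies within distance $\eps$ of
$x^{k+1}$. For each positive $\delta\in[s_k,\eps]$, the minimum of $\gf_v$ over
the closed ball of radius $\delta$ around $x^{k+1}$ is attained on its boundary.
Hence $(x^{k+1},v)$ is $\delta$-flat. If $s_k=0$, this holds for all small
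$\delta$, which contradicts $W(v)<\infty$. If $s_k>0$, it holds at the scale of
$k$, so $k$ is irregular. Thus at most $W(v)$ such indices exist. Apart from
$x^0$, all remaining iterates are counted by \eqref{eq:count}.
\end{proof}

\begin{remark}[The entry phase]
For $p>2$, the random variable $W$ bounds the number of steps that violate the
superlinear recursion \eqref{eq:fast}, for all starting points simultaneously.
Thus \eqref{eq:W} is a problem-independent bound on the entry phase, although
the slow steps need not all come first. By Example~\ref{ex:methods}, it also
applies to the runs of cubic Newton that stay in $Q$.
\end{remark}

\subsection{Lower complexity bounds}

\begin{theorem}[Matching lower bounds]\label{th:lower}
Fix $n\ge1$, $0<\sigma\le R$, and $0<\gamma_{\min}\le\gamma_{\max}$. For all
sufficiently small $\eps$, the following statements hold, with $c>0$
independent of $\eps$:
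\begin{enumerate}
\item If $p>2$, then $\mathcal S(\eps)\ge c\log\log\eps^{-1}$.
\item If $p=2$, then $\mathcal S(\eps)\ge c\log\eps^{-1}$.
\item If $1<p<2$ and $0<\nu<\min\{p,n(2-p)\}$ is fixed, then
$\mathcal S(\eps)\ge c\eps^{-\nu}$.
\end{enumerate}
\end{theorem}

A quadratic function settles every case except (c) with $n\ge2$. In that case,
we give each tilt its own long descending path, along which no shortcut is
profitable. The paths are finite versions of Whitney's critical arcs
\cite{Whitney}, and they must be interleaved so as to nearly fill the available
space.

A \emph{grid path of mesh $r$} is an injective curve $X:[0,T]\to\R^n$ that
successively traverses edges of the lattice $r\Z^n$, each parallel to
$\mathbf e_1$ or $\mathbf e_2$ and each at constant speed. The time interval
spent on one edge is an \emph{edge interval}.

\begin{lemma}[Refinement of grid paths]\label{lem:refine}
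Let $n\ge2$, let $A,K$ be positive integers, and set $M:=24AK$. For every grid
path $X$ of mesh $r$, there are $K(AK)^{n-2}$ grid paths $Y:[0,T]\to\R^n$ of mesh
$r/M$, with pairwise disjoint images, such that for each of them and each edge
interval $I$ of $X$:
\begin{enumerate}
\item $I$ is divided into edge intervals of $Y$ of equal length, whose number
lies between $AM/6$ and $2AM$;
\item every point of $Y(I)$ is within $\|\cdot\|_\infty$-distance $r/4$ of $X(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $r=M$, put $h:=4K=r/(6A)$, and work in the plane containing $X$.

First, replace the middle third of each edge by $A$ consecutive teeth on its
left side. A tooth moves $Ah$ away from the edge, $h$ along it, $Ah$ back, and
$h$ along it. The teeth lie in a rectangle of height $r/6$ over the middle
third. The rectangles of different edges are disjoint and meet no other edge.
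We obtain a self-avoiding lattice path $X'$ of mesh $h$, with $2A^2+6A$ edges for
each edge of $X$.

Next, for $d\in\{0,\dots,K-1\}$, shift every edge of $X'$ by $d$ to its left.
Where $X'$ turns, lengthen or shorten the two edges by $d$ so that they meet.
In the square of side $h$ centered at a vertex of $X'$, the $K$ resulting paths
are parallel segments or nested L-shaped curves. Since $d<h/4$, they meet the
boundary of the square only where they pass to the preceding or following
square. They are therefore self-avoiding, pairwise disjoint lattice paths of
mesh $1$. A shifted edge has length between $2K$ and $6K$. So each edge of $X$
gives at least $4A^2K=AM/6$ and at most $48A^2K=2AM$ unit edges, all within
distance $r/6+K\le r/4$ of it.

Finally, translate these paths by the vectors in
$\{0\}^2\times\{0,\dots,AK-1\}^{n-2}$, and traverse each of them at constant
speed on every $I$. As $AK\le r/4$, Assertion~(b) is preserved.
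\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use a constant admissible parameter $\gamma$ and put $a:=1/(p\gamma)$.
Constants may now depend on all the fixed data.

Let $\gf=\frac12\|\cdot\|^2$ on $Q$, and start in $Q$ at distance $R$ from the
minimizer $v$. The iterates move along a segment toward $v$, with
\[
 \gamma e_{k+1}=s_k^{p-1},\qquad e_k=s_k+e_{k+1}.
\]
So $s_k$ is positive, decreasing, and independent of $v$, and
$\gamma s_{k+1}+s_{k+1}^{p-1}=s_k^{p-1}$. For $p\ge2$, this gives
$s_{k+1}\ge cs_k^{p-1}$, which proves (a) and (b). For $p<2$ and small $\eps$, let
$k_1\ge1$ and $N$ be the first indices with $s_{k_1}\le2\eps$ and $s_N\le\eps$.
Then
\[
 2\eps N\ge e_{k_1}-e_{N+1}\ge(2^{p-1}-1)\eps^{p-1}/\gamma .
\]
This proves (c) for $n=1$. From now on, let $1<p<2$ and $n\ge2$.

\smallskip\noindent\emph{Step 1: Parameters.}
Take a large integer $K$. Let $A$ be the least positive integer with
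$A^{2-p}\ge6(24K)^{p-1}$, and set
\[
 M:=24AK,\qquad
 L:=\min\big\{4A,\ \lfloor(K(AK)^{n-2})^{1/n}\rfloor\big\}.
\]
Then $AM/6\ge M^p$. As $K\to\infty$, up to constant factors,
\begin{equation}\label{eq:orders}
 A\asymp M^{p-1},\qquad K\asymp M^{2-p},\qquad
 L\asymp M^{\min\{p-1,\,1-p/n\}} .
\end{equation}
Let $J\ge1$ be an integer, and let $\kappa>0$ be small, depending on $K$ but not
on $J$. Define $D,T,\beta>0$ by
\[
 D^{2-p}:=\frac{\kappa}{32L}\Big(\frac L{4A}\Big)^J,\qquad
 T:=\kappa D^p,\qquad \beta:=8D .
\]
Then $\beta=\frac{T}{4LD}(\frac{L}{4A})^J$. Since $L\le4A$,
\begin{equation}\label{eq:beta}
 \beta^{2-p}\le\kappa,\qquad
 \beta L^{-j}\le\frac{T}{4LD}\,(4A)^{-j}\quad(0\le j\le J).
\end{equation}

\smallskip\noindent\emph{Step 2: The paths.}
Start from the single edge $t\mapsto(Dt/T)\mathbf e_1$ and apply
Lemma~\ref{lem:refine} $J$ times. At each application, keep $L^n$ of the new
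paths and label them by the digits in $\{0,\dots,L-1\}^n$. For a word
$w=(w_1,\dots,w_J)$ of such digits, let $X_{w,j}$ be the path labeled by its
first $j$ digits. It has mesh $r_j:=DM^{-j}$. Write $X_w:=X_{w,J}$. These paths
have three properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=1.2cm]
\item The edge intervals of $X_{w,j}$ have length at most $TM^{-pj}$, and its
speed is at most $(D/T)(2A)^j$.
\item If $t$ lies in an edge interval $I$ of $X_{w,j}$, then $X_w(t)$ is within
$\|\cdot\|_\infty$-distance $r_j/3$ of $X_{w,j}(I)$. In particular,
$\|X_w(t)-X_{w,j}(t)\|_\infty\le2r_j$.
\item If $\|X_w(t)-X_{w'}(t')\|_\infty<r_j/3$, then $w$ and $w'$ share their first
$j$ digits, and any two edge intervals of $X_{w,j}$ containing $t$ and $t'$,
respectively, are equal or adjacent.
\end{enumerate}
Properties (P1) and (P2) follow from the lemma and $\sum_{i\ge j}r_i/4\le r_j/3$.
Property (P3) follows from (P2), because disjoint edges of $r_i\Z^n$ are at
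$\|\cdot\|_\infty$-distance at least $r_i$. One applies this first at the earliest
level $i\le j$ where the words might differ, and then at level $j$. The final
paths $X_w$ are thus pairwise disjoint, and their union $\Sigma$ lies in
$[-2D,2D]^n$.

\smallskip\noindent\emph{Step 3: The objective on the paths.}
Put $d_{w,j}:=\beta L^{-j}w_j$ and $u_{w,j}:=\sum_{i\le j}d_{w,i}$. Define a
continuous function on $\Sigma$ by
\[
 g(X_w(t)):=-t+\sum_{i=1}^J\ip{d_{w,i}}{X_w(t)-X_{w,i}(t)} .
\]
By \eqref{eq:beta} and (P2), the $i$th summand is at most
$\frac n2T(4AM)^{-i}$ in absolute value. Hence the summands with $i>j$ contribute
at most $nTM^{-pj}$, and $|g|\le2nT$.

The cubes $u_{w,J}+[0,\beta L^{-J})^n$ partition $[0,\beta)^n$. Fix $\zeta$ in the
cube of $w$, so that $\|\zeta-u_{w,j}\|_\infty\le\beta L^{-j}$ for all $j$, and write
$g_\zeta:=g-\ip\zeta\cdot$. If $w'$ shares its first $j$ digits with $w$ and
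$x'=X_{w'}(t')$, then
\begin{equation}\label{eq:decomp}
 g_\zeta(x')=\Lambda_j(t')+\sum_{i>j}\ip{d_{w',i}}{x'-X_{w',i}(t')}
 -\ip{\zeta-u_{w,j}}{x'},
\end{equation}
where $\Lambda_j(t):=-t-\sum_{i\le j}\ip{d_{w,i}}{X_{w,i}(t)}$. All velocities are
parallel to coordinate axes. So \eqref{eq:beta} and (P1) give
$|\Lambda_j'+1|\le\frac14\sum_{i\ge1}2^{-i}=\frac14$. For $j=J$, the last term of
\eqref{eq:decomp} also has time derivative at most $\frac14$ in absolute value.
Therefore, for right derivatives,
\begin{equation}\label{eq:slope}
 \frac{d}{dt}\,g_\zeta(X_w(t))\le-\frac12,\qquad 0\le t<T .
\end{equation}

\smallskip\noindent\emph{Step 4: No shortcuts.}
Let $x=X_w(t)$, and let $x'=X_{w'}(t')$ be any point of $\Sigma$ with
$\rho:=\|x-x'\|_\infty\ge r_J/3$. Let $j<J$ be the largest index with
$\rho<r_j/3$, or $j=0$ if there is none. Then $r_{j+1}/3\le\rho\le4r_j$. By (P1) and
(P3), the words share their first $j$ digits and $|t-t'|\le2TM^{-pj}$; for $j=0$
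this is trivial. Subtract \eqref{eq:decomp} for $x$ and $x'$. The terms
$\Lambda_j$ differ by at most $4TM^{-pj}$. Each of the two sums is at most
$nTM^{-pj}$ in absolute value, and by \eqref{eq:beta} so is the difference of the
last terms. Since $M^{-j}\le3M\rho/D$,
\begin{equation}\label{eq:noshort}
 |g_\zeta(x)-g_\zeta(x')|\le5nTM^{-pj}\le5n(3M)^p\kappa\rho^p<a\|x-x'\|^p
\end{equation}
for small $\kappa$.

\smallskip\noindent\emph{Step 5: Copies for the other tilts.}
By \eqref{eq:beta}, we may assume $\beta\le\sigma/4$. For
$u\in\beta\Z^n\cap[-\sigma/2,\sigma/2]^n$ and $x\in\Sigma$, define
\[
 \gf(u+x):=\tfrac12\|u\|^2+\ip ux+g(x),
\]
and let $\gf=+\infty$ elsewhere. The sets $u+\Sigma$ are disjoint compact subsets of
$Q$, so $\gf$ is proper and lsc. Every $v\in[-\sigma/4,\sigma/4]^n$ has the form
$v=u+\zeta$ with such a $u$ and $\zeta\in[0,\beta)^n$. On the copy $u+\Sigma$, the
value $\gf_v(u+x)$ equals $g_\zeta(x)$ up to a constant. For another copy, with
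$\rho:=\|u'-u\|\ge\beta$, and for $x,x'\in\Sigma$,
\begin{align*}
 \gf_v(u'+x')-\gf_v(u+x)
 &=\tfrac12\rho^2+\ip{u'-u}{x'}-\ip{\zeta}{u'-u+x'-x}+g(x')-g(x)\\
 &\ge-2n\beta\rho-4nT\ \ge\ -6n\kappa\rho^p .
\end{align*}
Here we used $\beta\rho\le\beta^{2-p}\rho^p$. The two points are at distance at least
$\rho/(2\sqrt n)$. For small $\kappa$, a step from one to the other would thus
violate \eqref{eq:D1}.

\smallskip\noindent\emph{Step 6: The run.}
Let $v=u+\zeta$ be as above, let $w$ be the word of $\zeta$, and start at
$u+X_w(0)$. By Step~5, \eqref{eq:noshort}, and \eqref{eq:D1}, every step stays in
$u+\Sigma$ and has $\|\cdot\|_\infty$-length less than $r_J/3$. By (P3), the run stays
on $u+X_w$ and advances by at most one edge per step. By (P1), the path has at
least $M^{pJ}$ edges. As long as $x^{k+1}$ is not its endpoint, moving forward
from $x^{k+1}$ cannot improve the subproblem. By \eqref{eq:slope} and (P1), this
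gives
\[
 \frac{s_k^{p-1}}{\gamma}\cdot\frac DT(2A)^J\ge\frac12 .
\]
Substituting $T$ and $D$, we obtain
\[
 s_k>\eps_J:=c\,\Gamma^{-J},\qquad
 \Gamma:=\Big(\frac{4A}{L}\Big)^{\frac1{2-p}}(2A)^{\frac1{p-1}},
\]
with $c>0$ independent of $J$. The tilts considered have probability $4^{-n}$, so
$\mathcal S(\eps_J)\ge4^{-n}(M^{pJ}-2)$. Since $\mathcal S$ is nonincreasing,
$\mathcal S(\eps)\ge c\,\eps^{-p\log M/\log\Gamma}$ for all small $\eps$. By
\eqref{eq:orders},
\[
 \lim_{K\to\infty}\frac{\log\Gamma}{\log M}
 =\max\Big\{1,\frac{p}{n(2-p)}\Big\}.
\]
The exponent therefore tends to $\min\{p,n(2-p)\}$, which proves (c).
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together establish \eqref{eq:main}.
Table~\ref{tab:sum} lists the regimes. In the first of them, the exponent in the
worst-case bound of \cite{AIKL} cannot be improved even by perturbation.

\begin{table}[h]
\centering
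\begin{tabular}{ccc}
\toprule
\textbf{Order $p$} & \textbf{Upper bound on $\mathcal S(\eps)$} &
\textbf{Lower bound on $\mathcal S(\eps)$}\\
\midrule
$1<p\le\frac{2n}{n+1}$ & $\mathcal O(\eps^{-p})$ & $\eps^{-p+o(1)}$\\[2pt]
$\frac{2n}{n+1}<p<2$ & $\mathcal O(\eps^{-n(2-p)})$ & $\eps^{-n(2-p)+o(1)}$\\[2pt]
$p=2$ & $\mathcal O(\log\eps^{-1})$ & $\Omega(\log\eps^{-1})$\\[2pt]
$p>2$ & $\mathcal O(\log\log\eps^{-1})$ & $\Omega(\log\log\eps^{-1})$\\
\bottomrule
\end{tabular}
\caption{Smoothed complexity of HiPPA, with all data other than $\eps$ fixed.}
\label{tab:sum}
\end{table}

We finish by showing that the dependence on the dimension cannot be polynomial.

\begin{proposition}[Dependence on the dimension]\label{pr:exp}
Let $p\ge2$, $n\ge2$, and $R=1$. Suppose that $\sigma\le1$ and $\sigma<1/(2p\gamma)$ for
some $\gamma\in[\gamma_{\min},\gamma_{\max}]$. Then
\[
 \mathcal S(\eps)\ge2^{(n-1)/(p-1)}\qquad\text{whenever }
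 0<\eps<(\gamma\sigma2^{2-n})^{1/(p-1)} .
\]
\end{proposition}

\begin{proof}
Put $d:=\sigma2^{2-n}$. Assign the numbers $-\sigma+(i-1)d$, $0\le i<2^{n-1}$,
bijectively to the points $z\in\{-1,1\}^{n-1}$, and call them $c_z$. Let
$\gf(t,z):=c_zt$ for $t\in[-1,1]$, and $\gf:=+\infty$ elsewhere. Almost surely, there
is a $z$ with $\mu:=v_1-c_z\in[d,2d)$. Start at $(-1,z)$, with
$\gamma_k\equiv\gamma$.

We have $|c_{z'}-v_1|\le3\sigma$ for all $z'$. A move that changes $m\ge1$ coordinates
of $z$ thus lowers $\gf_v$ by at most $6\sigma+2\sigma m\le8\sigma m$. Its penalty is at
least $4m/(p\gamma)>8\sigma m$. The run therefore stays on its segment, where it takes
at least $\lfloor2/s\rfloor$ steps of length $s=(\gamma\mu)^{1/(p-1)}>\eps$. Since
$\gamma\mu<2\gamma d<2^{1-n}$, the claim follows.
\end{proof}

In Proposition~\ref{pr:exp}, one can take $\log\eps^{-1}=\mathcal O(n)$. Hence the
factor multiplying $\log\eps^{-1}$ or $\log\log\eps^{-1}$ in
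Theorem~\ref{th:upper} cannot be replaced by one that is subexponential in $n$.

\section{Conclusion}\label{sec:conclusion}

We determined the smoothed complexity of HiPPA over all proper lsc functions on
a box of fixed dimension, up to constants for $p\ge2$ and up to a factor
$\eps^{o(1)}$ for $p<2$. The order of the regularizer decides the outcome:
\begin{itemize}
\item for $p>2$, the doubly logarithmic complexity known for uniformly
quasiconvex functions holds in expectation for every randomly tilted objective,
and the limits are almost surely strict local minimizers;
\item for $p=2$, the expected complexity is logarithmic;
\item for $1<p<2$, it remains polynomial, with exponent $\min\{p,n(2-p)\}$.
\end{itemize}
For $p>2$, the tilts at which a bounded run fails to converge superlinearly to a
strict local minimizer form a set of dimension at most $n-1+1/(p-1)$, and this
bound is attained. We have not determined the optimal joint dependence on $n$ and
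$\sigma$. Our lower bounds also use starting points that depend on the tilt, and
we do not know whether the exponent for $p<2$ is the same for a fixed starting
point.

\end{document}
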